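# Open-Set Separation of Axis-Normalized Latent-Source Representations by Cumulants of Order $O(m^{1/5})$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bivariate linear non-Gaussian model with $m$ latent confounders, the known rank criteria for the causal arrow use cumulants of order greater than $m$. We ask how early the arrow can become visible when competing source cumulants must belong to actual random variables. We prove that order $L=O(m^{1/5})$ suffices on a nonempty open set of feasible parameters. On that set, the $O(m^{2/5})$ retained cumulants exclude every reverse representation with at most $m$ confounders, and every representation with fewer than $m+2$ sources. In particular, a cumulant vector with $q$ coordinates can require at least a constant times $q^{5/2}$ independent sources. The conclusion is not generic: if the true sources are infinitely divisible, a feasible reverse representation exists whenever $L(L+5)/2\le m+2$. The construction uses rare shocks and widely separated slopes. Its constant is large, and the exponent $1/5$ is not shown to be optimal.

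## 1 Introduction

The law of a finite linear mixture of independent non-Gaussian sources determines its loading directions [Kagan et al., 1973; Eriksson and Koivunen, 2004]. For two observed variables, a source on a coordinate axis records the causal arrow. Cumulant methods try to locate that source from finitely many features of the law, and the order they use grows with the number of latent confounders.

CausalSmith [2026] states this problem as a comparison of two polynomial cumulant maps, one for each arrow, with $m$ middle source slots representing the confounders. That paper distinguishes the algebraic parameter spaces, where source cumulants are free coordinates, from the real feasible regions, where they come from probability laws. Its information order $K^*(m)$ is defined over the feasible regions, but its exclusion arguments are algebraic. We ask how much identifying power feasibility has by itself.

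**Target and decision.** The decision rejects the reverse arrow when no feasible reverse parameter reproduces the cumulants through order $L$. We study the first order at which this happens on an open set of forward parameters. For $L\le m+1$ both algebraic maps are onto, so a rejection at such an order comes entirely from inequalities.

Counting suggests a limit to what inequalities can do. There are about $L^2/2$ cumulants through order $L$, and in a linear moment problem Carathéodory's theorem bounds the number of components needed by the number of equations. One might therefore expect $m$ confounders to require order at least $\sqrt m$, up to a constant.

**Contributions.** That expectation is false.

- Theorem 1 constructs $n$ sources whose number and approximate slopes are forced by cumulants of order $O(n^{1/5})$.
- Theorem 2 deduces that order $O(m^{1/5})$ excludes the reverse arrow on an open set of feasible parameters.
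- Theorem 3 shows that the square-root limit does hold when the true sources are infinitely divisible.

The closest work on the arrow is that of Schkoda et al. [2024], whose rank condition has the lowest published order known to us. Cai and Hara [2026] build on it. The earlier results in Table 1 cover almost all parameters. Ours covers an open set, so it does not lower the generic threshold $K^*(m)$.

**Table 1: Cumulant orders that exclude the reverse arrow**

| Work | Order | Parameters covered | Restriction used |
|---|---|---|---|
| Chen et al. [2025] | $2m+3$ | generic | rank of a cumulant matrix |
| CausalSmith [2026] | $2m+2$, or $2m+1$ for $m\ge3$ | generic | apolar equations |
| Schkoda et al. [2024] | $m+2+\lceil(\sqrt{8m+17}-3)/2\rceil$ | generic | rank of stacked flattenings |
| This paper | $O(m^{1/5})$ | a nonempty open set | feasibility of the sources |

The closest mathematical work concerns Carathéodory numbers of truncated moment problems [Riener and Schweighofer, 2016; di Dio and Schmüdgen, 2017; di Dio and Kummer, 2019]. We use the standard device of that literature, which locates atoms at the zeros of a nonnegative polynomial. Those problems are linear in the unknown measure, so the number of atoms needed never exceeds the number of moments. Integer cones are a precedent for exceeding the dimension through a wide range of scales [Eisenbrand and Shmonin, 2006]. Letting different monomials dominate at different scales is the idea behind patchworking [Viro, 1984].

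**A one-shock illustration.** A shock occurring with odds $a$ has probability generating function proportional to $1+a\zeta$. The logarithm has coefficients $a$, $-a^2/2$ and $a^3/3$ in degrees one to three. Weighting them by $1,4,3$ gives
$$a(1-a)^2 .$$
Thus a statistic that is additive over independent sources can have a strict local minimum at a prescribed shock probability. We build one such statistic, of order $O(g)$, with $g^5$ local minima whose slopes occupy $g^3$ scales. Moving a source at a coarse scale raises this statistic by more than sources at finer scales can lower it. The coarse sources therefore cannot absorb the fine ones, and the same cumulants can be used again at every scale.

## 2 Setup and assumptions

### 2.1 The cumulant maps

Fix $m\ge1$ and $L\ge2$. The two arrow conventions use the loadings
$$\text{forward: }(1,\gamma),(1,\rho_1),\dots,(1,\rho_m),(0,1),\qquad \text{reverse: }(1,0),(\sigma_1,1),\dots,(\sigma_m,1),(\delta,1).$$

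**Definition 1 (Cumulant maps).** Given loadings $u_j$ and real weights $c_{jr}$, put
$$t_{r,e}=\sum_j c_{jr}\,u_{j1}^{\,r-e}u_{j2}^{\,e},\qquad 2\le r\le L,\quad 0\le e\le r. \tag{1}$$
The maps $\Phi^{\rm right}_{m,L}$ and $\Phi^{\rm left}_{m,L}$ send the slopes and weights of the forward and reverse conventions to $t\in\mathbb R^{q_L}$, where $q_L=L(L+3)/2-2$.

### 2.2 Probabilistic interpretation

**Assumption 1 (Independence).** The sources $S_j$ are mutually independent real random variables.

**Assumption 2 (Moments).** Every source has a finite absolute moment of order $L$.

Let $(X,Y)=\sum_ju_jS_j$ and $c_{jr}=\operatorname{Cum}_r(S_j)$. Under these assumptions, (1) is the joint cumulant of $r-e$ copies of $X$ and $e$ copies of $Y$. Adding constants to the sources does not change it.

**Definition 2 (Representation and source rank).** A *representation* of $t\in\mathbb R^{q_L}$ is a finite list of nonzero loadings $u_j\in\mathbb R^2$ and sources satisfying Assumptions 1 and 2 whose cumulant vector is $t$. The *source rank* of $t$ is the least number of sources in a representation.

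This definition allows Gaussian sources and arbitrary loadings, so it covers both arrows.

### 2.3 Real feasibility

**Definition 3 (Feasible regions).** The region $F^{\rm right}_{m,L}$ consists of the real forward parameters with distinct slopes and $\gamma\ne0$ for which each list $(c_{j2},\dots,c_{jL})$ is the cumulant list of a centered non-Gaussian variable. The region $F^{\rm left}_{m,L}$ is defined in the same way, with $\delta\neq0$.

**Definition 4 (Open-set information order).** A parameter in $F^{\rm right}_{m,L}$ is *separated* if its cumulant vector lies outside the Euclidean closure of $\Phi^{\rm left}_{m,L}(F^{\rm left}_{m,L})$. Let $K^\circ(m)$ be the least $L$ for which the separated parameters contain a nonempty open subset of the real parameter space.

Exchanging $X$ and $Y$ gives the same order for the other arrow.

## 3 Main results

The first result concerns the number of sources and does not refer to an arrow.

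**Theorem 1 (Forced source count).** *Let $n\ge1$ and $L\ge15000\lceil n^{1/5}\rceil$. There are pairwise disjoint compact intervals $I_1,\dots,I_n\subset(0,\infty)$ and an open set $\mathcal U\subset\mathbb R^{q_L}$ with the following properties.*

- ***(Realization.)*** *$\mathcal U$ contains the cumulant vector of $\sum_{j=1}^n(1,s_j)S_j$ for some slopes $s_j\in I_j$ and independent six-point sources $S_j$.*
- ***(Recovery.)*** *Every representation of a vector in $\mathcal U$ with at most $n$ sources has exactly $n$ sources, with one loading slope in each $I_j$.*

*Consequently, for $L\ge15000$, some cumulant vector of order $L$ has source rank $\lfloor L/15000\rfloor^5$.*

Since $q_L\sim L^2/2$, this rank has order $q_L^{5/2}$. A linear change of coordinates turns slope recovery into arrow separation.

**Theorem 2 (Open-set arrow separation).** *Let $m\ge1$ and $L\ge15000\lceil(m+2)^{1/5}\rceil$. The region $F^{\rm right}_{m,L}$ contains a nonempty Euclidean-open set on which the following hold.*

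- ***(Separation.)*** *Every parameter is separated.*
- ***(Source count.)*** *Its cumulant vector has source rank $m+2$. Hence neither arrow fits with fewer middle slots.*
- ***(No algebraic obstruction.)*** *If $L\le m+1$, its cumulant vector has a real preimage under $\Phi^{\rm left}_{m,L}$ for every choice of distinct reverse slopes.*

*In particular,*
$$K^\circ(m)\le15000\,\lceil(m+2)^{1/5}\rceil .$$

The last result gives a class in which the counting argument is correct.

**Theorem 3 (Infinitely divisible sources).** *Let $L\ge2$ and $L(L+5)/2\le m+2$. If a parameter in $F^{\rm right}_{m,L}$ is realized by infinitely divisible sources, then its cumulant vector is an interior point of $\Phi^{\rm left}_{m,L}(F^{\rm left}_{m,L})$.*

Thus Laplace, gamma or Poisson sources cannot reveal the arrow before order $\sqrt{2m}-O(1)$.

## 4 Discussion and extensions

### 4.1 Interpretation

For large $m$, the hypotheses of Theorems 2 and 3 hold together over a wide range of orders. In that range, separated and nonseparated parameters both occupy open sets. The two image varieties are the whole cumulant space, so they do not record this division.

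The source count behaves similarly. Any $L+1$ distinct loading directions fit the cumulant equations when the weights are free. If the true sources are infinitely divisible, $q_L$ sources suffice by Carathéodory's theorem, because such a source can be replaced by any positive convolution power of itself. General sources have no fractional convolution powers, and their number can be forced to be a constant times $L^5$.

### 4.2 Limitations and future work

The theorems are population statements. The open set is built around very rare shocks with slopes on many scales, and we make no claim that it can be detected at practical sample sizes. The constant 15000 is not optimized, so the improvement in order is asymptotic.

We do not determine the growth rate of $K^\circ(m)$. Theorem 3 is a lower bound for infinitely divisible sources only, and no lower bound for general sources is proved here. The main remaining question is whether source rank in the plane is bounded by a polynomial in $L$.

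# Appendices

## A Auxiliary lemmas

Fix $g\ge1$ and write $[g]=\{1,\dots,g\}$. All constants may depend on $g$. Sections A.1–A.3 study a polynomial model of rare shocks. Section A.4 connects it to arbitrary random variables.

### A.1 Sites and profiles

The *sites of degree one* are the integers
$$x_0=4g,\qquad x_{c,i}=4^{c+1}g+i\quad(1\le c\le4,\ i\in[g]).$$
The site $x_{c,i}$ has class $c$ and index $i$. The site $x_0$ has class $0$ and index $0$.

A site of degree $r\le3$ is a sum of $r$ sites of degree one, with repetition allowed. If class $c$ occurs $\alpha_c$ times and the indices total $i$, the sum is $4g\sum_c\alpha_c4^c+i$, where $\alpha_c\le3$ and $0\le i<4g$. Hence a site $x$ determines its class multiplicities, its degree $d(x)$ and its index total $i(x)$. Let $\Sigma\subset[1,3075g]$ be the set of all sites, and let $\Sigma_c$ be the set of those built from class $c$ alone.

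For $a,a'\in\mathbb R^\Sigma$, let $(a*a')_x$ be the sum of $a_ya'_{y'}$ over ordered pairs with $y+y'=x$ and $d(y)+d(y')\le3$. Define the truncated logarithm
$$b(a)=a-\tfrac12\,a*a+\tfrac13\,a*a*a .$$
Then $b_x(a)=a_x$ in degree one. In higher degree, $b_x(a)-a_x$ is a polynomial without constant term in coordinates of lower degree.

A *profile* is a pair $(s,a)\in\mathbb R\times[0,\infty)^\Sigma$. It represents a source with slope $s$ that jumps to $x$ with rescaled odds $a_x$.

A *label* is a tuple $J=(w,i_1,i_2,i_3,i_4)\in[g]^5$. Its five sites are $x_0,x_{1,i_1},\dots,x_{4,i_4}$, and its *face* is the set of nonnegative vectors supported on them. Let $a_J^0$ be the point of this face with value $1$ at each $x_{c,i_c}$ and value
$$A_J=2^{x_0}\Big(1-\sum_{c=1}^42^{-x_{c,i_c}}\Big)>0$$
at $x_0$. By uniqueness of binary expansions, $A_J$ determines $(i_1,\dots,i_4)$.

**Lemma 1.** *There is a function $f_0(a)=\sum_xp_xb_x(a)$, with every $p_x>0$, such that for every label $J$:*

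- *the restriction of $f_0$ to the face of $J$ has value zero, gradient zero and positive definite Hessian at $a_J^0$;*
- *$\partial f_0/\partial a_x>0$ at $a_J^0$ for every site $x$ other than the five sites of $J$.*

*Proof.* Put $(k_1,k_2,k_3)=(1,4,3)$. Weighting the first three coefficients of $\log(1+u_1\zeta+u_2\zeta^2+u_3\zeta^3)$ by these numbers gives
$$G(u_1,u_2,u_3)=u_1(1-u_1)^2+(4-3u_1)u_2+3u_3,\qquad \nabla G(1,0,0)=(0,1,3).$$
The substitutions $x\mapsto2^{-x}\zeta^{d(x)}$ and $x\mapsto\mathbf 1_{\Sigma_c}(x)\zeta^{d(x)}$ turn $*$ into multiplication modulo $\zeta^4$. Therefore
$$f_*:=\sum_{x\in\Sigma}k_{d(x)}2^{-x}b_x=G(u^*),\qquad f_c:=\sum_{x\in\Sigma_c}k_{d(x)}b_x=G(u^c)\quad(1\le c\le4),$$
where $u^*_r=\sum_{d(x)=r}2^{-x}a_x$ and $u^c_r=\sum_{x\in\Sigma_c,\,d(x)=r}a_x$. At $a^0_J$, all five of these vectors equal $(1,0,0)$.

Put $(k'_1,k'_2,k'_3)=(1,1,\frac13)$ and $v_c=\sum_{x\in\Sigma_c}k'_{d(x)}\,i(x)^2\,b_x$. For $a$ supported in degree one, write $\mu_r=\sum_ii^ra_{x_{c,i}}$. Expanding the squares gives
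$$v_c=\mu_2-(\mu_0\mu_2+\mu_1^2)+\tfrac13(\mu_0^2\mu_2+2\mu_0\mu_1^2).$$
At $a^0_J$ we have $(\mu_0,\mu_1,\mu_2)=(1,i_c,i_c^2)$. The derivative of $v_c$ in the coordinate $x_{c,i}$ is therefore $(i-i_c)^2/3$.

Set $f_0=f_*+\sum_{c=1}^4(f_c+\beta v_c)$ with $\beta>0$. Its coefficients are positive. In the coordinates $a_0,\dots,a_4$ of the face of $J$,
$$f_0=u_1^*(1-u^*_1)^2+\sum_{c=1}^4(1+\beta i_c^2)\,a_c(1-a_c)^2 .$$
The linear forms $u_1^*,a_1,\dots,a_4$ are independent, which proves the first claim.

At a site $x_{c,i}$ with $i\ne i_c$, the derivative of $f_0$ is $\beta(i-i_c)^2/3>0$. At a site of degree two or three, the derivative of $f_*$ is positive and those of the $f_c$ are nonnegative. The second claim follows for small $\beta$. ∎

### A.2 One statistic with $g^5$ local minima

Let $\varepsilon>0$ be small. Define the even integers
$$D=8g+12,\qquad e_w=D+14(g-w)\quad(w\in[g]),\qquad E=e_1+2=22g,$$
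and the polynomials
$$Q(s)=\sum_{w=1}^g\varepsilon^{42g^2w^2}s^{e_w},\qquad R_i(s)=\sum_{w=1}^g\varepsilon^{42g^2w^2}s^{e_w}\Big(\frac{s}{\varepsilon^{6g^2w+gi}}\Big)^2\quad(i\in[g]).$$
They are even and nonnegative, and $Q(s)/s^D$ is nondecreasing for $s>0$. Put
$$f=f_0+\sum_{i=1}^g\varepsilon^{2i}\,b_{x_0+x_{2,i}},\qquad V(s,a)=Q(s)f(a)+\sum_{i=1}^gR_i(s)\,a_{x_{1,i}} .$$
Thus $V$ is a linear combination of the functions $s^eb_x(a)$ with $e\le E$. Its coefficients are bounded by a power of $1/\varepsilon$.

The *level* of a label $J$ is $(w,i_1,i_2)$. Set
$$\theta_J=\varepsilon^{6g^2w+gi_1+i_2},\qquad \tau_J=\varepsilon^{2i_2},\qquad \omega_J=\varepsilon^{42g^2w^2}\theta_J^{e_w},\qquad z_J^0=\sqrt{\frac{e_wA_J}{e_w+2}} .$$
The scale $\theta_J$ depends only on the level, and different levels have different integer exponents. Within a level, the numbers $z_J^0$ are distinct.

**Lemma 2.** *For each label $J$ and all small $\varepsilon$ there is a point $(z_J,a_J)$, with $a_J$ in the face of $J$, that tends to $(z_J^0,a_J^0)$ as $\varepsilon\to0$ and satisfies*
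$$V(\theta_Jz,a)-V(\theta_Jz_J,a_J)\ \ge\ C^{-1}Q(\theta_J)\big(|a-a_J|^2+\tau_J(z-z_J)^2\big) \tag{2}$$
*for all $(z,a)$ with $a\ge0$ in a neighborhood of $(z^0_J,a_J^0)$. Also $|V(\theta_Jz_J,a_J)|\le CQ(\theta_J)$. The neighborhood and the constant $C$ do not depend on $\varepsilon$.*

*Proof.* We drop the subscript $J$ from $\theta,\tau,\omega$.

1. **Dominant monomials.** Let $h=gi_1+i_2\le2g^2$. At $s=\theta$, the ratio of term $v$ of $Q$ to term $w$ is $\varepsilon$ raised to the power
$$14(v-w)\big(3g^2(v-w)-h\big)\ \ge\ 14g^2|v-w| .$$
In $R_{i_1}$ the ratio has the additional factor $\varepsilon^{12g^2(w-v)}$, so it still tends to zero for $v\ne w$. Hence, coefficientwise,
$$\widetilde Q(z):=\frac{Q(\theta z)}{\omega}\to z^{e_w},\qquad \widetilde R(z):=\frac{R_{i_1}(\theta z)}{\omega\tau}\to z^{e_w+2}.$$
In particular, $Q(\theta)/\omega\to1$. The function $\varrho(z)=\widetilde R(z)/\widetilde Q(z)$ tends to $z^2$ in $C^2$ near $z_J^0$.

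2. **Coordinates off the face.** We have $f\to f_0$ coefficientwise, and the terms $R_i(s)a_{x_{1,i}}$ are nondecreasing in $a$. By Lemma 1, the derivatives of $V(\theta z,a)/\omega$ in the coordinates off the face are at least $C^{-1}$ on a fixed small box around $(z^0_J,a^0_J)$. Setting these coordinates to zero lowers $V/\omega$ by at least $C^{-1}$ times their sum, and this sum dominates their squared norm. It therefore suffices to prove (2) on the face.

3. **Minimization over the face.** On the face,
$$V(\theta z,a)/\omega=\widetilde Q(z)\big[f_0(a)+\tau\big(\varrho(z)a_1-a_0a_2\big)\big].$$
Regard $\varrho$ as a parameter in a compact interval. For small $\tau$, the bracket is uniformly convex on a fixed box around $a_J^0$. The implicit function theorem gives a minimizer $\hat a(\tau,\varrho)$, smooth in both arguments, with $\hat a(0,\varrho)=a_J^0$. Thus $\partial_\varrho\hat a=O(\tau)$. The minimum value vanishes at $\tau=0$, so it equals $\tau\varphi(\tau,\varrho)$ with $\varphi$ smooth. Differentiation at $\tau=0$ gives $\varphi(0,\varrho)=\varrho-A_J$.

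4. **Minimization over the slope.** The function $\Psi(z)=\widetilde Q(z)\varphi(\tau,\varrho(z))$ tends in $C^2$ to $z^{e_w}(z^2-A_J)$, which has a nondegenerate minimum at $z_J^0$. On a fixed interval, $\Psi$ is therefore uniformly convex and has a minimizer $z_J\to z_J^0$. Put $a_J=\hat a(\tau,\varrho(z_J))$. On the face,
$$V(\theta z,a)/\omega\ \ge\ \tau\Psi(z_J)+C^{-1}\tau(z-z_J)^2+C^{-1}|a-\hat a(\tau,\varrho(z))|^2,$$
with equality at $(z_J,a_J)$. Since $|\hat a(\tau,\varrho(z))-a_J|\le C\tau|z-z_J|$, inequality (2) follows. Finally, $V(\theta z_J,a_J)=\omega\tau\Psi(z_J)=O(Q(\theta))$. ∎

We call $(s_J,a_J)$, with $s_J=\theta_Jz_J$, the *planted profile* of $J$.

### A.3 Recovering the planted profiles

We first treat a single level in the limit $\varepsilon\to0$.

**Lemma 3.** *Let $\mathcal T$ be a set of labels of one level. Suppose that a finite family of profiles $(z'_\nu,a'_\nu)$, with all $z'_\nu\ne0$, satisfies*
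$$\sum_\nu (z'_\nu)^2\pi(z'_\nu)\,b_x(a'_\nu)=\sum_{J\in\mathcal T}(z^0_J)^2\pi(z^0_J)\,b_x(a^0_J) \tag{3}$$
*for every $x\in\Sigma$ and every polynomial $\pi$ of degree at most $2g$. Then its members with $a'_\nu\ne0$ are exactly the profiles $(z_J^0,a_J^0)$, $J\in\mathcal T$, each occurring once.*

*Proof.* The labels in $\mathcal T$ have the same sites in classes $0,1,2$. Call these three sites *shared*. Call the sites of classes $3$ and $4$ *markers*. Each marker belongs to at most $g$ labels of $\mathcal T$.

1. **Markers.** Taking $\pi=1$ shows that a degree-one site used by no label of $\mathcal T$ carries no weight in any member. For a marker $x$, take $\pi$ to be the product of $(z-z_J^0)^2$ over the labels using $x$. The right side of (3) vanishes and the terms on the left are nonnegative. So weight at $x$ occurs only at the slopes of those labels. Let $\pi_{J,x}$ be this product with the factor for $J$ omitted. Using it in (3) gives
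$$\sum_{\nu:\,z'_\nu=z_J^0}a'_{\nu,x}=1\qquad\text{for each marker }x\text{ of }J. \tag{4}$$

2. **A product inequality.** Let $y$ be shared and let $x$ be a marker of $J$. In both families, $y$ is the only site of its class that carries weight. Hence $b_{x+y}(a)=a_{x+y}-a_xa_y$. Apply (3) at $x+y$ with $\pi=\pi_{J,x}$, and discard the nonnegative terms containing $a'_{\nu,x+y}$. This gives
$$\sum_{\nu:\,z'_\nu=z^0_J}a'_{\nu,x}\,a'_{\nu,y}\ \ge\ a^0_{J,y}. \tag{5}$$

3. **One member for each label.** By (4) and (5), some member of slope $z_J^0$ has weight at least $a^0_{J,y}$ at $y$. Different labels give different members. Equation (3) at $y$, with $\pi=1$, shows that these weights equal $a_{J,y}^0$ and that no other member has weight at $y$. Then (4) and (5) force the member chosen for $J$ to carry all the weight at slope $z_J^0$ on both markers of $J$. It is consequently the same member for all three shared sites. Its degree-one part is $a_J^0$, and every member not chosen has degree-one part zero.

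4. **Higher degrees.** At a site $x$ of degree two, the nonlinear terms on the two sides of (3) now agree. Taking $\pi=1$ gives $\sum_\nu(z'_\nu)^2a'_{\nu,x}=0$, so these weights vanish. The same argument then applies in degree three. ∎

The next lemma uses the same equations again at every level.

**Lemma 4.** *Let $\mathcal J$ be a set of $n$ labels. Suppose that, along a sequence $\varepsilon\to0$, families of at most $n$ profiles $(s'_\nu,a'_\nu)$ satisfy*
$$\Big|\sum_\nu(s'_\nu)^eb_x(a'_\nu)-\sum_{J\in\mathcal J}s_J^{\,e}\,b_x(a_J)\Big|\le \exp(-1/\varepsilon)\qquad(x\in\Sigma,\ 0\le e\le E). \tag{6}$$
*Then, along a subsequence, each family has $n$ members, and they can be matched with the labels so that*
$$(s'_{\nu(J)}/\theta_J,\ a'_{\nu(J)})\to(z_J^0,a_J^0). \tag{7}$$

*Proof.* We pass to subsequences freely. The error in (6) is smaller than every power of $\varepsilon$, and is absorbed in the estimates below. List the scales of the levels meeting $\mathcal J$ as $\theta_1>\theta_2>\cdots$. Then $\theta_{j+1}\le\varepsilon\theta_j$.

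1. **Bounded weights and heavy members.** Take $e=0$ in (6). Nonnegativity and induction on $d(x)$ show that all $a'_{\nu,x}$ are bounded.

   Write $N(a)=\sum_{d(x)=1}a_x$. Every product in $a*a$ has a factor of degree one, so $\sum_x(a*a)_x\le2N(a)\sum_xa_x$. The coefficients of $f$ on the $b_x$ lie between two fixed positive constants. Hence
$$f(a)\ge\big(C^{-1}-CN(a)\big)\sum_xa_x\qquad(a\ge0).$$
Choose $c_0>0$ so that $f(a)\ge0$ whenever $N(a)<c_0$. Call a member *heavy* if $N(a'_\nu)\ge c_0$. A member that is not heavy has $V\ge0$. Every member has $V\ge-CQ(s'_\nu)$.

2. **The induction hypothesis.** At stage $j$, the labels of earlier levels have been matched with distinct members so that (7) holds. The remaining members, with $z'_\nu=s'_\nu/\theta_j$, satisfy
$$\sum_{\nu\text{ remaining}}(z'_\nu)^eb_x(a'_\nu)=\sum_{J\text{ in level }j}z_J^{\,e}\,b_x(a_J)+O(\varepsilon^2),\qquad2\le e\le2g+4 . \tag{8}$$
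For $j=1$, this follows by dividing (6) by $\theta_1^e$.

3. **Matching level $j$.** Take $e=2g+4$ in (8). Nonnegativity, bounded weights and induction on $d(x)$ give $(z'_\nu)^{2g+4}a'_{\nu,x}=O(1)$ for every site.

   Pass to a subsequence on which each $a'_\nu$ converges and each $z'_\nu$ converges in $[-\infty,\infty]$. A member with $|z'_\nu|\to\infty$ has $a'_\nu\to0$ and contributes $o(1)$ to (8) for $e\le2g+2$. A member with $z'_\nu\to0$ also contributes $o(1)$. The limits of the other members therefore satisfy (3).

   Lemma 3 matches the labels of level $j$ with members satisfying (7). It also shows that every heavy member still unmatched has $s'_\nu=o(\theta_j)$. If this is the last level, the proof is complete.

4. **Using the statistic $V$.** Otherwise, let $s_*$ be the maximum of $\theta_{j+1}$ and the numbers $|s'_\nu|$ over unmatched heavy members. Then $\chi:=s_*/\theta_j\to0$.

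   By (6), the sums of $V$ over the two families agree up to $o(Q(s_*))$. The unmatched members contribute at least $-CQ(s_*)$ by Step 1. The planted profiles of later levels contribute $O(Q(s_*))$ by Lemma 2. Apply (2) to every matched pair, and use $Q(s_*)/Q(\theta_J)\le(s_*/\theta_J)^D$. For every matched label $J$ we obtain
$$|a'_{\nu(J)}-a_J|^2+\tau_J\big(s'_{\nu(J)}/\theta_J-z_J\big)^2\ \le\ C(s_*/\theta_J)^D . \tag{9}$$

5. **A first bound on $s_*$.** Let $J$ be in level $j$, and let $x$ be one of its markers. Combine the equations (8) at $x$ using the polynomial $z^2\prod_{J'}(z-z_{J'})^2$, where $J'$ runs over the labels of that level using $x$. This polynomial has degree at most $2g+2$ and bounded coefficients. The right side is $O(\varepsilon^2)$ and all terms on the left are nonnegative. Since the limits $z^0_{J'}$ are distinct and positive, it follows that $z'_{\nu(J)}-z_J=O(\varepsilon)$.

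   By (9), also $a'_{\nu(J)}-a_J=O(\chi^{D/2})$. Sum (8) over the degree-one sites with $e=2$, and subtract the matched pairs of level $j$. This gives
$$\sum_{\nu\text{ unmatched}}(z'_\nu)^2N(a'_\nu)=O(\varepsilon+\chi^{D/2}).$$
Either $s_*=\theta_{j+1}$, so that $\chi\le\varepsilon$, or the left side is at least $c_0\chi^2$. Since $\chi\to0$ and $D>4$, in both cases $\chi=O(\varepsilon^{1/2})$.

6. **Closing the induction.** For every matched label we now have
$$\tau_J\ge\varepsilon^{2g}\ge C^{-1}\chi^{4g}\ge C^{-1}(s_*/\theta_J)^{4g}.$$
Since $D/2-2g=2g+6$, inequality (9) gives
$$\big|(s'_{\nu(J)}/\theta_J,\ a'_{\nu(J)})-(z_J,a_J)\big|\le C(s_*/\theta_J)^{2g+6}.$$
For $e\le2g+4$, the contributions of a matched pair to (6) therefore differ by
$$O\big(\theta_J^e(s_*/\theta_J)^{2g+6}\big)=O(s_*^e\chi^2). \tag{10}$$
Sum (6) over the degree-one sites with $e=2$, and subtract all matched pairs:
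$$\sum_{\nu\text{ unmatched}}(s'_\nu)^2N(a'_\nu)=O(\theta_{j+1}^2)+O(s_*^2\chi^2).$$
If $s_*>\theta_{j+1}$, the left side is at least $c_0s_*^2$. Hence $s_*=O(\theta_{j+1})$ and $\chi=O(\varepsilon)$.

   The differences in (10) are then $O(\theta_{j+1}^e\varepsilon^2)$. For $e\ge2$, the planted profiles beyond level $j+1$ obey the same bound. Dividing (6) by $\theta_{j+1}^e$ gives (8) at stage $j+1$. ∎

### A.4 From random variables to profiles

Put $M=7175g$, which is seven times the largest site of degree one. Extend $d$ to $\{0,\dots,M\}$ by setting $d(0)=0$, and $d(x)=4$ for positive $x\notin\Sigma$. Let $\ell_0,\dots,\ell_M$ be the Lagrange basis on these nodes. For $0<\lambda<1$, define
$$W(y)=\prod_{x=0}^M(y-x)^2,\qquad \Omega_\lambda(y)=\sum_{x=0}^M\lambda^{-d(x)}\ell_x(y)^2+\lambda^{-8}W(y).$$
The polynomial $\Omega_\lambda$ is nonnegative and has degree $2M+2$.

**Lemma 5.** *Suppose $\mathbb E\,\Omega_\lambda(S)\le C_0$. For small $\lambda$ there is $a\in[0,\infty)^\Sigma$ with*
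$$\operatorname{Cum}_r(S)=\sum_{x\in\Sigma}\lambda^{d(x)}b_x(a)\,x^r+O(\lambda^4),\qquad2\le r\le M+1 . \tag{11}$$
*The constants depend only on $g$ and $C_0$. If $S$ takes values in $\{0,\dots,M\}$, one may take $a_x=\lambda^{-d(x)}\mathbb P(S=x)/\mathbb P(S=0)$.*

*Proof.* Let $\bar y$ be a node nearest to $y$. For $r\le M+1$ we have $|y^r-\bar y^r|^2\le CW(y)$, because the ratio is bounded near each node and at infinity. Since $\mathbb EW(S)\le C_0\lambda^8$, the Cauchy–Schwarz inequality shows that the moments of $S$ and $\bar S$ through order $M+1$ differ by $O(\lambda^4)$. These moments are bounded, so the same holds for the cumulants.

The function $\ell_x^2+W$ is bounded away from zero on $\{y:\bar y=x\}$. Thus $\mathbb P(\bar S=x)=O(\lambda^{d(x)})$, and $\mathbb P(\bar S=0)=1-O(\lambda)$. The numbers $a_x=\lambda^{-d(x)}\mathbb P(\bar S=x)/\mathbb P(\bar S=0)$ are therefore nonnegative and bounded. Uniformly for complex $|\zeta|\le1$,
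$$\log\frac{\mathbb Ee^{\zeta\bar S}}{\mathbb P(\bar S=0)}=\log\Big(1+\sum_{x=1}^M\lambda^{d(x)}a_xe^{\zeta x}\Big)=\sum_{x\in\Sigma}\lambda^{d(x)}b_x(a)e^{\zeta x}+O(\lambda^4).$$
The last step expands the logarithm and discards products of total degree at least four. Cauchy's estimates at $\zeta=0$ give (11). ∎

## B Verification scope

The proofs in this paper have not been machine-checked. Besides elementary analysis and linear algebra, they use three classical facts.

- **(Moment problem.)** If $\mu_0=1$ and $(\mu_{i+j})_{0\le i,j\le\lfloor L/2\rfloor}$ is positive definite, then $\mu_0,\dots,\mu_L$ are the moments of a finitely supported law [Curto and Fialkow, 1991]. A law with infinite support and finite $L$th moment has a positive definite matrix. Hence every list sufficiently close to its cumulants of orders $2,\dots,L$ is realized by a centered non-Gaussian variable.
- **(Convolution powers.)** An infinitely divisible law with finite $L$th moment has a convolution power of each order $v>0$. That power has finite $L$th moment, and its cumulants are $v$ times the original ones [Sato, 1999, Sections 7 and 25].
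- **(Carathéodory.)** A nonnegative combination of vectors in $\mathbb R^q$ is a nonnegative combination of at most $q$ of them.

## C Proofs of the main results

*Proof of Theorem 1.* Put $g=\lceil n^{1/5}\rceil$, and choose a set $\mathcal J$ of $n$ labels. We have $2M+2\le15000g\le L$. It suffices to treat $L=2M+2$, since for larger $L$ we can take the preimage of $\mathcal U$ under truncation.

1. **The intervals.** Choose compact intervals in $(0,\infty)$, centered at the numbers $z_J^0$ and disjoint within each level. Multiply the interval for $J$ by $\theta_J$ to obtain $I_J$. For small $\varepsilon$, the $I_J$ are pairwise disjoint and $s_J\in I_J$.

   For small $\varepsilon$, every family of at most $n$ profiles satisfying (6) has exactly one slope in each $I_J$. Otherwise a sequence of counterexamples would contradict Lemma 4. Fix such an $\varepsilon$. From now on, constants may depend on $g$ and $\varepsilon$, but not on $\lambda$ or on the competing representation.

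2. **The planted law.** Let the $S_J$ be independent. Each is supported on $0$ and the five sites of $J$, with
$$\mathbb P(S_J=x)=\lambda\,a_{J,x}\,\mathbb P(S_J=0)$$
at those sites. Let $t$ be the cumulant vector of $(X,Y)=\sum_J(1,s_J)S_J$. Let $\mathcal U$ be the open ball of radius $\lambda^8$ around $t$.

   The probability that at least $r$ sources are nonzero is $O(\lambda^r)$. If exactly $r\le3$ are nonzero, then $d(X)=r$. If at most seven are nonzero, then $X\in\{0,\dots,M\}$. Hence $\mathbb P(X=x)=O(\lambda^{d(x)})$ for $0\le x\le M$, and $\mathbb P(X>M)=O(\lambda^8)$. Since $X$ is bounded, $\mathbb E\,\Omega_\lambda(X)=O(1)$. The same bound holds for each $S_J$.

3. **Competing sources inherit the bound.** Let $(X',Y')$ represent $t'\in\mathcal U$ with at most $n$ sources $S'_\nu$. Rescale each loading to be $(1,s'_\nu)$ or $(0,1)$. Add a constant to $X'$ so that its mean equals that of $X$.

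   The moments of $X'$ and $X$ through order $L$ then differ by $O(\lambda^8)$. The coefficients of $\Omega_\lambda$ are $O(\lambda^{-8})$, so $\mathbb E\,\Omega_\lambda(X')=O(1)$.

   For a source with a nonvertical loading, $X'$ is the sum of $S'_\nu$ and an independent variable. By Fubini's theorem, some constant $y_\nu$ satisfies
$$\mathbb E\,\Omega_\lambda(S'_\nu+y_\nu)\le\mathbb E\,\Omega_\lambda(X').$$
Lemma 5 and translation invariance give $a'_\nu\ge0$ for which $S'_\nu$ satisfies (11).

4. **Linear statistics.** For $x\in\Sigma$, write
$$\Big(\frac yx\Big)^{9E}\prod_{x'\in\Sigma\setminus\{x\}}\frac{y-x'}{x-x'}=\sum_rh_{x,r}\,y^r .$$
Only exponents $9E\le r\le198g+3075g\le M$ occur. This polynomial equals one at $x$ and zero at the other sites. Thus (11) gives
$$\sum_rh_{x,r}\operatorname{Cum}_r(S'_\nu)=\lambda^{d(x)}b_x(a'_\nu)+O(\lambda^4). \tag{12}$$
The same identity holds for $S_J$ and $a_J$.

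   For $0\le e\le E$, put $\Gamma_{x,e}(t)=\sum_rh_{x,r}t_{r,e}$. A source of slope $s'_\nu$ contributes $(s'_\nu)^e$ times the left side of (12) to $\Gamma_{x,e}(t')$. A vertical source contributes zero, because $r>e$.

5. **Steep sources.** The $L$th central moment of $Y'$ is bounded, and $L$ is even. By Jensen's inequality, so is the $L$th central moment of each independent summand $s'_\nu S'_\nu$. Its cumulants of orders $2,\dots,L$ are therefore bounded.

   Call a source *steep* if it is vertical or if $|s'_\nu|>\lambda^{-1/(2E)}$. In the second case, for $e\le E$ and $9E\le r\le L$,
$$|(s'_\nu)^e\operatorname{Cum}_r(S'_\nu)|=|s'_\nu|^{e-r}\,|\operatorname{Cum}_r(s'_\nu S'_\nu)|=O(\lambda^4).$$
So steep sources contribute $O(\lambda^4)$ to $\Gamma_{x,e}(t')$. All other sources have $|s'_\nu|^e\le\lambda^{-1/2}$.

6. **Conclusion.** We have $\Gamma_{x,e}(t')-\Gamma_{x,e}(t)=O(\lambda^8)$. Divide by $\lambda^{d(x)}$, and use (12) and $d(x)\le3$. This gives
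$$\sum_{\nu\text{ not steep}}(s'_\nu)^eb_x(a'_\nu)-\sum_{J\in\mathcal J}s_J^{\,e}\,b_x(a_J)=O(\lambda^{1/2}).$$
Choose $\lambda$ so small that this error is at most $\exp(-1/\varepsilon)$. The sources that are not steep then satisfy (6). By Step 1 there are $n$ of them, with one slope in each $I_J$, and they exhaust the representation.

Taking $n=\lfloor L/15000\rfloor^5$ gives the final assertion. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $n=m+2$.

1. **Axis normalization.** Consider the invertible linear map $B(x,y)=(y-s_1x,\ y)$. It sends $(1,s_1)$ to the vertical axis. It sends the other planted loadings to directions with distinct, finite, nonzero slopes $s_j/(s_j-s_1)$. After centering and rescaling the sources, the transformed model is a feasible forward model.

   The map $B$ acts linearly and invertibly on cumulant vectors. Hence it carries $\mathcal U$ to an open set $\mathcal U'$.

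2. **Exclusion.** A representation of a vector in $\mathcal U'$ pulls back to a representation of a vector in $\mathcal U$. By Theorem 1, it needs at least $m+2$ sources.

   A feasible reverse parameter gives a representation with $m+2$ sources, one of which is horizontal. The map $B$ preserves the horizontal axis, so the pulled-back representation has a slope equal to zero. Zero lies in no $I_j$. Thus $\mathcal U'$ is disjoint from the feasible reverse image and, being open, from its closure.

3. **An open set of parameters.** Add to each source an independent Gaussian variable of small positive variance, keeping the cumulant vector in $\mathcal U'$. Every source now has infinite support. By the first fact in Appendix B and continuity of $\Phi^{\rm right}_{m,L}$, a Euclidean neighborhood of this parameter is feasible and maps into $\mathcal U'$. This proves the first two clauses.

4. **The algebraic fiber.** By Vandermonde's determinant, the vectors $(u_1^{r-e}u_2^e)_{0\le e\le r}$ of any $r+1$ pairwise nonproportional loadings span $\mathbb R^{r+1}$. If $L\le m+1$, the $m+2$ reverse loadings therefore allow (1) to be solved for real weights at every order $r\le L$. ∎

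*Proof of Theorem 3.*

1. **Freeing a slot.** Set aside $L+1$ sources. The number remaining is $m+1-L\ge q_L+1$. By Carathéodory's theorem, the sum of their cumulant vectors is a positive combination of at most $q_L$ of those vectors. Convolution powers realize this combination and remain non-Gaussian. We obtain a representation of the same cumulant vector with at most $m+1$ sources, in distinct directions.

2. **Adding a horizontal source.** Add centered two-point sources in new directions until there are exactly $m+2$, including the horizontal direction if it is absent. After rescaling, the loadings have the reverse form. The $m+1$ reverse slopes are distinct, so one of them is nonzero and can serve as $\delta$.

3. **Compensation.** The $L+1$ sources set aside are nondegenerate and infinitely divisible, so they have infinite support. By Appendix B, their cumulants can vary in an open set while remaining feasible. By the Vandermonde argument above, these variations move the total cumulant vector through a full ball in $\mathbb R^{q_L}$, whose radius does not depend on the added sources.

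   Make the added sources so small that their total cumulant vector has norm less than half this radius. The original vector is then an interior point of the feasible reverse image. ∎
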